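\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
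\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\phi}{\varphi}

\title[Gaussian Analytic Functions And Perturbed Unitary Networks]{Gaussian Analytic Functions And Return Probabilities\\ In Perturbed Unitary Networks Of Small Resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an $N\times N$ unitary matrix built from independent Haar blocks at the sites of an arbitrary finite reversible network, and we damp it along a uniform vector of one block. We prove that the eigenvalues are asymptotically the zeros of a Gaussian power series whose $k$-th coefficient has variance proportional to the $k$-step return probability of the random walk on the network. This holds locally at distance $1-r$ from the unit circle whenever the network, grounded at rate $1-r^2$, has effective resistances $o(\log^{-4}N)$. Within this range, the limit on a cycle passes from the hyperbolic Gaussian analytic function of parameter $1/2$ to that of Peres and Vir\'ag, and an eigenvalue count distinguishes recurrent from transient lattices. The main step is a form of Ohm's law, which we prove by eliminating the blocks in random order.
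\end{abstract}
\maketitle

\section*{Introduction}

Multiply one column of a Haar unitary matrix of size $N$ by $t=aN^{-1/2}$. As $N$ grows, the eigenvalues that stay inside the unit disk converge to the zeros of $a-\sum_{k\geq1}c_kz^k$, where the $c_k$ are independent standard complex Gaussian variables. The model is due to Fyodorov \cite{Fyo} and the limit theorem to Forrester and Ipsen \cite{FI}. It builds on the case $a=0$, treated by Krishnapur \cite{Kri}, in which the nonzero zeros form the determinantal process of Peres and Vir\'ag \cite{PV}. The limit was studied further in \cite{FKP}. Dubach and Reker \cite{DR} viewed $t$ as a time, and identified $N^{-1/2}$ as the critical timescale for the emergence of an outlier.

Fares \cite{Fares} showed that integrability is not needed: the same series appears for a unitarily invariant matrix with independent eigenvalues. Li, Liu and Najnudel \cite{LLN} then found it for all circular beta ensembles. In these results only the constant $a$ depends on the model, and the Gaussian coefficients always have equal variances. This leaves open what decides which random analytic function appears.

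We answer this question for matrices with a spatial structure, in which Haar blocks are connected according to a reversible network of small resistance. The variance of the $k$-th coefficient is the probability that the random walk on the network is back at the perturbed site after $k$ steps. A Haar matrix is a network with one site, where the walk never moves, and this is why its variances are equal. Other geometries give other functions, among them the hyperbolic Gaussian analytic functions of parameter less than one. The description remains valid as one approaches the unit circle, for as long as the resistances stay small.

Networks of random scatterers are standard models of disordered conductors (see for instance \cite{CC}), and the eigenvalues studied here are the resonances of such a conductor with one open channel. The mean density of resonances in disordered media was computed non-rigorously by Fyodorov, Skvortsov and Tikhonov \cite{FST} from the supersymmetric $\sigma$-model. We know of no earlier limit theorem for their point process in a diffusive medium.

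\subsection*{Definitions and main results.}
We write $\D$ for the unit disk, $\HH$ for the upper half-plane, and $H(\Omega)$ for the analytic functions on $\Omega$, with locally uniform convergence. A Gaussian analytic function (GAF) is always centred and complex, as in \cite{HKPV}. Zeros and eigenvalues are counted with multiplicity, and point processes converge in law for the vague topology. The letters $c,C$ denote positive constants, which are absolute unless otherwise indicated.

A \textit{network} consists of a finite set of sites $\cX$, an orthogonal decomposition $\C^N=\bigoplus_{x\in\cX}\cH_x$ with projections $\Pi_x$ and dimensions $m_x\geq1$, and a deterministic unitary matrix $S$. We always assume that it is \textit{reversible}, meaning that the numbers
\[
n_{xy}:=\|\Pi_yS\Pi_x\|_{\HS}^2
\]
satisfy $n_{xy}=n_{yx}$. Since $\sum_yn_{xy}=m_x$, the matrix $P(x,y):=n_{xy}/m_x$ defines a random walk. Every finite multigraph without isolated vertices gives a network: $\cH_x$ is spanned by the directed edges leaving $x$, the matrix $S$ reverses each edge, and $P$ is the simple random walk. The \textit{torus of width $n$} is $(\Z/\ell\Z)^d$, with $\ell\geq3$ and $n$ parallel edges between neighbours. For $d=1$ we call it the cycle.

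Fix a site $o$, and put $m:=m_o$ and $p_k:=P^k(o,o)$. Let $V_x$ be independent Haar unitaries on the spaces $\cH_x$, and let $v$ be an independent uniform unit vector of $\cH_o$. We study $UA(t)$, where
\[
U:=SV,\qquad V:=\bigoplus_xV_x,\qquad A(t):=I-(1-t)vv^*.
\]
As in \cite{DR,Fares}, Sylvester's identity gives, for $z\in\D$,
\begin{equation}\label{det}
\det(UA(t)-z)=\det(U-z)\big(t-(1-t)F(z)\big),\qquad F(z):=\sum_{k\geq1}v^*(U^*)^kv\,z^k .
\end{equation}
All limits are taken along a sequence of networks with $N\to\infty$. All of the above data may depend on $N$.

For $s,r\in[0,1)$ define
\[
g_x(s):=\frac1{m_x}\sum_{k\geq0}P^k(x,x)s^k,\qquad g:=g_o,\qquad \gamma(r):=\max_{x\in\cX}g_x(r^2).
\]
Thus $g_x(s)$ is the effective resistance between $x$ and the ground, when the sites are joined to each other by conductances $sn_{yy'}$ and to the ground by conductances $(1-s)m_y$. Our assumption on a sequence of radii $r_N$ is
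\begin{equation}\label{T}
\gamma(r_N)\log^4N\longrightarrow0. \tag{T}
\end{equation}
Apart from the logarithm, this is Thouless's criterion for metallic behaviour. On a torus, \eqref{T} holds as soon as $N(1-r_N)\gg\log^4N$, provided that $n\gg\log^5N$ if $d=2$, or $n\gg\log^4N$ if $d\geq3$ (see Lemma \ref{green}).

We begin with the eigenvalues at a distance of order one from the circle.

\begin{theorem}\label{critical}
Assume that $\min_xm_x\gg\log^4N$ and that $p_k\to\pi_k$ for each $k$. For every $a\in\C^*$, the eigenvalues of $UA(am^{-1/2})$ converge, as a point process on $\D$, to the zeros of
\[
a-\sum_{k\geq1}\sqrt{\pi_k}\,c_kz^k .
\]
\end{theorem}

With one site this is the theorem of Forrester and Ipsen. In general the relevant time is $m^{-1/2}$, which can be far larger than $N^{-1/2}$. Theorem \ref{critical} is the case $z_N(\zeta)=\zeta$ of our main result, in which the window of observation may shrink towards the circle.

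\begin{theorem}\label{main}
Let $\Omega$ be $\D$ or $\HH$, let $\zeta_0\in\Omega$, and let $z_N:\Omega\to\D$ be deterministic analytic maps. Assume \eqref{T} for $r_N:=|z_N(\zeta_0)|$, and put $\sigma_N:=g(r_N^2)^{1/2}$. Let $f$ be a GAF on $\Omega$ such that
\begin{equation}\label{kernel}
\frac1{m\sigma_N^2}\sum_{k\geq1}p_k|z_N(\zeta)|^{2k}\longrightarrow\E|f(\zeta)|^2\qquad\text{for every }\zeta\in\Omega .
\end{equation}
Then $\sigma_N^{-1}F\circ z_N$ converges in law to $f$ in $H(\Omega)$.

Suppose also that the $z_N$ are not constant, and let $a\in\C$, with $a\neq0$ if $f=0$. Then the zeros of $\zeta\mapsto\det\big(UA(a\sigma_N)-z_N(\zeta)\big)$ converge to the zeros of $a-f$.
\end{theorem}

Assumption \eqref{kernel} only names the limit, since by \eqref{compare} below and Montel's theorem it always holds along a subsequence. Some assumption like \eqref{T} is needed. Indeed $\Re F\geq-1/2$ by the spectral theorem, so $\sigma_N^{-1}F\circ z_N$ cannot tend to a nonzero GAF unless $g(r_N^2)\to0$. When all sites are equivalent, only the logarithmic factor in \eqref{T} can therefore be superfluous for this convergence.

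The \textit{hyperbolic GAF} $f_L$ of parameter $L>0$ has covariance $\E f_L(z)\overline{f_L(z')}=(1-z\overline{z'})^{-L}$ on $\D$. Its zero set is invariant in law under the automorphisms of $\D$. It is determinantal, with a Hermitian kernel, only for $L=1$ \cite{PV,HKPV,Abreu}. For $\tau\in[0,\infty]$, let $h_\tau$ be the GAF on $\HH$ with covariance
\[
\E\,h_\tau(\zeta)\overline{h_\tau(\omega)}=\frac{\tanh\tau}{\sqrt w\,\tanh(\tau\sqrt w)},\qquad w:=\frac{\zeta-\overline\omega}{2\ri}.
\]
This is read as $w^{-1}$ for $\tau=0$ and as $w^{-1/2}$ for $\tau=\infty$. The Cayley map carries the zero sets of $h_0$ and $h_\infty$ to those of $f_1$ and $f_{1/2}$ respectively.

\begin{theorem}\label{hyperbolic}
Let $a\in\C$. In i) and ii), let $0<\eta_N\to0$ and $\sigma_N^2=g(\re^{-2\eta_N})$, and let $\mu_N$ be the point process of those $\zeta\in\HH$ for which $\re^{\ri\eta_N\zeta}$ is an eigenvalue of $UA(a\sigma_N)$.
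\begin{enumerate}[label=\roman*)]
\item On the cycle of length $\ell$ and width $n$, assume that $\min(n\sqrt{\eta_N},N\eta_N)\gg\log^4N$ and that $\ell\sqrt{\eta_N}\to\tau\in[0,\infty]$. Then $\mu_N$ converges to the zeros of $a-h_\tau$.
\item On any connected network, let $\cR$ be the largest effective resistance between two sites, for the conductances $n_{xy}$. If $N\eta_N\gg\log^4N$ and $N\eta_N\cR\to0$, then $\mu_N$ converges to the zeros of $a-h_0$.
\item For every $L\in(0,1)$ there are networks on paths for which, when $a\neq0$, the eigenvalues of $UA(am^{-1/2})$ converge in $\D$ to the zeros of $z\mapsto f_L(z^2)$ conditioned on $f_L(0)=a$.
\end{enumerate}
\end{theorem}

In particular, take $t=0$ on a cycle, and stay within the range of i). The eigenvalues form the zero process of $f_{1/2}$ at distances $\ell^{-2}\ll\eta_N\ll1$ from the circle, and the Peres--Vir\'ag process at distances $\eta_N\ll\ell^{-2}$. The function $f_2$ is known to arise from the logarithmic derivative of the characteristic polynomial of a Haar matrix \cite{DE}. We know of no earlier appearance of the parameters $L<1$ as limits of eigenvalues.

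The next result concerns all the eigenvalues in a disk at once. We write $E_1(x):=\int_x^\infty\re^{-u}u^{-1}du$, with $E_1(\infty)=0$.

\begin{theorem}\label{count}
Assume \eqref{T}, and put $\Lambda_N:=\sum_{k\geq1}p_kr_N^{2k}$.
\begin{enumerate}[label=\roman*)]
\item For every $a\in\C^*$,
\[
\E\sum_{\lambda\in\Sp(UA(am^{-1/2}))}\log^+\frac{r_N}{|\lambda|}=\Big(\frac12+o(1)\Big)E_1\Big(\frac{|a|^2}{\Lambda_N}\Big)+o(1).
\]
\item With probability tending to one, for all $t$ with $C\sqrt{g(r_N^2)\log N}\leq|t|\leq1$, the matrix $UA(t)$ has no eigenvalue in $\{|z|\leq r_N\}$.
\end{enumerate}
\end{theorem}

The expectation in i) is bounded exactly when the discounted number of returns $\Lambda_N$ is bounded. This is an analogue of P\'olya's theorem for eigenvalues. Suppose that $\eta:=1-r_N\to0$ under \eqref{T}. For a Haar matrix the expectation is asymptotic to $\frac12\log\frac1\eta$. On a torus with $\ell^2\eta\geq1$, it is asymptotic to $\frac14\log\frac1\eta$ if $d=1$ and to $\frac12\log\log\frac1\eta$ if $d=2$, and it is bounded if $d\geq3$.

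All these results rest on an estimate for the first-return operator on $\cH_o$,
\begin{equation}\label{Rz}
R(z):=\sum_{k\geq1}z^k\,\Pi_oS^*\big(V^*(I-\Pi_o)S^*\big)^{k-1}\Pi_o .
\end{equation}
The quantity $\tr(I-R(z)^*R(z))$ is the flux that leaves $o$ and never returns. Ohm's law predicts that it equals the conductance $1/g(|z|^2)$.

\begin{theorem}\label{ohm}
There is an absolute constant $C_0$ with the following property. For every reversible network, every $z\in\D$ and every $q\geq\max(2,\log N)$ such that $\varepsilon:=C_0q^2\sqrt{\gamma(|z|)}\leq1/2$,
\[
\PP\Big(\big|g(|z|^2)\tr\big(I-R(z)^*R(z)\big)-1\big|>\varepsilon\Big)\leq\re^{-q}.
\]
\end{theorem}

Ohm's law has been proved for transfer-matrix models of wires in \cite{BBD}. Diffusion estimates for Hermitian band matrices on lattices have been obtained by dynamical methods, notably by Yau and Yin \cite{YY} and, up to exponentially large scales in dimension two, by Lai and Yang \cite{LY}. Theorem \ref{ohm} assumes nothing about the geometry except a bound on resistances, and its proof is different.

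We first treat every site as a classical node, which absorbs the incoming flux and emits it again incoherently, as B\"uttiker's probes do \cite{But}. We then insert the Haar blocks one at a time. Each insertion acts on the Laplacian of the network as one step of Gaussian elimination, up to a small random error. To add up the errors, we borrow the method of Kyng and Sachdeva \cite{KS} for solving Laplacian systems: eliminate in random order and use a matrix martingale. That method was extended to directed graphs in \cite{CKK}.

\subsection*{Plan of the paper.}
Section \ref{S1} collects general tools. Section \ref{S2} treats a single Haar block in an arbitrary environment. Theorem \ref{ohm} is proved in Section \ref{S3} and Theorem \ref{main} in Section \ref{S4}. Theorems \ref{critical}, \ref{hyperbolic} and \ref{count} are deduced in Section \ref{S5}.

\section{Random Analytic Functions, Resistances And Martingales}\label{S1}

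The first statement is standard; see \cite{Shi} or \cite[Section 1]{Fares}. Tightness comes from the mean value inequality and Montel's theorem, which also hold in two variables.

\begin{proposition}\label{tight}
Let $f_N$ be random analytic functions on a domain of $\C$ or $\C^2$. If $\limsup_N\sup_{\mathcal C}\E|f_N|^2<\infty$ for every compact set $\mathcal C$, then $\{f_N\}$ is tight. In one variable, if $f_N$ converges in law to a function which is almost surely not identically zero, then the zeros converge.
\end{proposition}

The next lemma allows us to prove Ohm's law for only one spectral parameter at a time. We call a function on $\Omega\times\Omega$ a \textit{kernel} if it is analytic in $(\zeta,\overline\omega)$.

\begin{lemma}\label{polar}
Let $\kappa_N$ be random kernels such that $\limsup_N\sup_{\mathcal C}\E|\kappa_N|^4<\infty$ for every compact set $\mathcal C$, and let $\cK$ be a deterministic kernel. If $\kappa_N(\zeta,\zeta)\to\cK(\zeta,\zeta)$ in probability for all $\zeta$, then $\kappa_N(\zeta,\omega)\to\cK(\zeta,\omega)$ in $L^2$ for all $\zeta,\omega$.
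\end{lemma}
\begin{proof}
The sequence is tight. Any limit in law almost surely agrees with $\cK$ on a countable dense subset of the diagonal, hence on the whole diagonal. A kernel is determined by its diagonal, because applying $\partial^j\overline\partial{}^k$ there recovers its Taylor coefficients. So $\kappa_N\to\cK$ in probability, and the moment bound gives convergence in $L^2$.
\end{proof}

\begin{lemma}\label{harnack}
For every compact set $\mathcal C\subset\Omega$ there is a constant $C$, depending only on $\mathcal C$ and $\Omega$, such that every analytic map $h$ from $\Omega$ to the open unit ball of a Hilbert space satisfies
\[
1-\|h(\zeta)\|^2\leq C\big(1-\|h(\omega)\|^2\big),\qquad\zeta,\omega\in\mathcal C.
\]
\end{lemma}
\begin{proof}
Choose a unit vector $e$ with $e^*h(\omega)=\|h(\omega)\|$. The positive harmonic function $1-\Re e^*h$ is at least $1-\|h\|$, with equality at $\omega$. Apply Harnack's inequality to it.
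\end{proof}

We now record some bounds on resistances.

\begin{lemma}\label{green}
For $0\leq s\leq s'<1$ and $x\in\cX$,
\[
\frac1{N(1-s)}\leq g_x(s)\leq g_x(s')\leq\frac{1-s}{1-s'}\,g_x(s).
\]
If the network is connected and $s>0$, then $g_x(s)\leq\frac1{N(1-s)}+\frac{\cR}{s}$.
\end{lemma}
\begin{proof}
Let $\cL_s:=\diag(m_x)-s\,(n_{xy})$. Then $\cL_s=(1-s)\diag(m_x)+s\cL_1$ with $\cL_1\geq0$, and
\[
g_x(s)=(\cL_s^{-1})_{xx}=\sup_{\phi\in\R^\cX\setminus\{0\}}\frac{\phi_x^2}{\phi^\top\cL_s\phi}.
\]
A constant $\phi$ gives the first inequality. The second is clear, and the third follows from $\cL_{s'}\geq\frac{1-s'}{1-s}\cL_s$.

For the last claim, put $\bar\phi=N^{-1}\sum_ym_y\phi_y$. We have $\bar\phi^2\leq N^{-1}\sum_ym_y\phi_y^2$ and $(\phi_x-\bar\phi)^2\leq\cR\,\phi^\top\cL_1\phi$. Write $\phi_x=\bar\phi+(\phi_x-\bar\phi)$ and apply the Cauchy--Schwarz inequality.
\end{proof}

On the torus of width $n$, it is classical that $\cR=O(n^{-1}\log\ell)$ for $d=2$ and $\cR=O(n^{-1})$ for $d\geq3$. This gives the sufficient conditions for \eqref{T} stated in the introduction.

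Finally, we need Freedman's inequality for matrices, in the form due to Tropp \cite[Corollary 1.3]{Tro}.

\begin{proposition}\label{freedman}
Let $\Delta_j$ be martingale differences with values in the $k\times k$ matrices, and let $\E_{j-1}$ denote conditional expectation given the past. Assume that almost surely $\|\Delta_j\|\leq b$ for all $j$, and that $\sum_j\E_{j-1}[\Delta_j\Delta_j^*]$ and $\sum_j\E_{j-1}[\Delta_j^*\Delta_j]$ have norm at most $\nu$. Then for $u>0$,
\[
\PP\Big(\exists j:\ \|\Delta_1+\dots+\Delta_j\|\geq u\Big)\leq2k\exp\Big(-\frac{u^2/2}{\nu+bu/3}\Big).
\]
\end{proposition}

\section{A Single Haar-Distributed Block}\label{S2}

In this section $R$ is any deterministic square matrix with $\|R\|<1$, and $W$ is a Haar unitary of the same size. We put
\[
D:=I-R^*R,\quad\widetilde D:=I-RR^*,\quad M:=\tr D=\tr\widetilde D,\quad G:=(I-WR)^{-1},\quad X:=GW .
\]
The estimates below depend on $M$, but not on the size of $R$ or on how close $\|R\|$ is to one. We write $\|\cdot\|_q$ for the norm of $L^q(\PP)$ and $\|\cdot\|_{\tr}$ for the trace norm.

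We have $G=I+XR=I+WRG$ and $X=W(I+RX)=(I+XR)W$. Since $W$ is unitary, it follows that
\begin{equation}\label{ward}
X^*DX=I+RX+(RX)^*,\qquad X\widetilde DX^*=I+XR+(XR)^*,\qquad G^*DG=G+G^*-I .
\end{equation}
The last identity gives $G+G^*\geq I$. It also shows that, if $J^*J=D$, then $Z=JGJ^*$ satisfies $Z^*Z\leq Z+Z^*$. Therefore
\begin{equation}\label{apriori}
\Re\tr(DG)\geq M/2,\qquad\|JGJ^*\|\leq2 .
\end{equation}
Moreover $D^{1/2}G^*=D^{1/2}+R^*\widetilde D^{1/2}X^*$. For vectors $u,w$ of norm at most one, the first two identities in \eqref{ward} then give
\begin{equation}\label{flux}
\|D^{1/2}Xu\|^2\leq1+2|u^*RXu|,\qquad\|D^{1/2}G^*w\|^2\leq4+4|w^*XRw| .
\end{equation}

For a smooth function $\Phi$ of $W$ and a skew-Hermitian matrix $H$, let $\partial_H\Phi$ be the derivative of $\Phi(\re^{sH}W)$ at $s=0$. Extend $H\mapsto\partial_H$ complex-linearly to all matrices, and define the matrix $\nabla\Phi$ by $\partial_H\Phi=\tr(H\nabla\Phi)$. Differentiating gives $\partial_HX=GHX$ and $\partial_HX^*=-X^*HG^*$. Hence, with $\xi:=Xu$,
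\begin{equation}\label{grad}
\nabla(w^*\xi)=\xi w^*G,\qquad\nabla\big(\overline{w^*\xi}\big)=-G^*w\xi^* .
\end{equation}

\begin{lemma}\label{ibp}
For deterministic vectors $u,w$ and every smooth $\Phi$,
\[
\E\big[\tr(DG)\,(w^*\xi)\,\Phi\big]=-\E\big[w^*(\nabla\Phi)D\xi\big].
\]
\end{lemma}
\begin{proof}
By the invariance of Haar measure, $\E\,\partial_H\big((e_i^*\xi)\Phi\big)=0$ for every $H$. Take $H=De_iw^*$ and sum over an orthonormal basis $(e_i)$.
\end{proof}

We use this formula to bound moments recursively, in the spirit of \cite{Cha}.

\begin{lemma}\label{linear}
For $2\leq q\leq cM$ and deterministic vectors $u,w$ of norm at most one,
\[
\|w^*Xu\|_q\leq C\sqrt{q/M}.
\]
Consequently, for every deterministic matrix $Z$ of compatible size,
\[
\|\tr(ZX)\|_q\leq C\sqrt{q/M}\,\|Z\|_{\tr},\qquad\big\|\,\|ZXu\|\,\big\|_q\leq C\sqrt{q/M}\,\|Z\|_{\HS}.
\]
\end{lemma}
\begin{proof}
It suffices to treat $q=2p$, where $p$ is an integer with $1\leq p\leq M/40$. Let $\mu$ be the supremum of $\|w^*Xu\|_{2p}$ over $u,w$ in the unit ball. It is finite because $\|R\|<1$. Put $\alpha=w^*\xi$, and apply Lemma \ref{ibp} with $\Phi=\alpha^{p-1}\overline\alpha{}^p$:
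\[
\E\big[\tr(DG)|\alpha|^{2p}\big]=p\,\E\big[|\alpha|^{2p-2}(w^*G^*w)(\xi^*D\xi)\big]-(p-1)\,\E\big[|\alpha|^{2p-2}\overline\alpha\;w^*GD\xi\big].
\]
By $G=I+XR$, by \eqref{flux} and by the Cauchy--Schwarz inequality,
\[
\|w^*G^*w\|_{2p}\leq1+\mu,\qquad\|\xi^*D\xi\|_{2p}\leq2(1+\mu),\qquad\|w^*GD\xi\|_{2p}\leq3(1+\mu).
\]
Take real parts in the identity, use \eqref{apriori} and H\"older's inequality, and take the supremum over $u,w$. This gives
\[
\tfrac M2\mu^{2p}\leq5p\,\mu^{2p-2}(1+\mu)^2 .
\]
Thus $\mu/(1+\mu)\leq\sqrt{10p/M}\leq1/2$, and so $\mu\leq2\sqrt{10p/M}$. The two consequences follow from the singular value decomposition of $Z$ and the triangle inequality, in $L^q$ and in $L^{q/2}$ respectively.
\end{proof}

\begin{lemma}\label{quadratic}
Let $J$ and $\psi$ be deterministic matrices with $J^*J=D$ and $\psi=\psi^*$, and put $Q:=J^*\psi J$. For $2\leq q\leq cM$ and a deterministic unit vector $u$,
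\[
\Big\|u^*X^*QXu-\frac{\tr Q}M\Big\|_q\leq\frac{Cq}M\,\|\psi J\|_{\HS}.
\]
\end{lemma}
\begin{proof}
Again we may take $q=2p$. Put $h=\|\psi J\|_{\HS}$, so that $\|Q\|_{\tr}\leq\sqrt M\,h$. Let $\Delta=\xi^*Q\xi-M^{-1}\tr Q$, which is real. Apply Lemma \ref{ibp} with $w=e_j$ and $\Phi=\overline{e_j^*Q\xi}\;\Delta^{2p-1}$, and sum over $j$. By \eqref{grad}, the result is
\begin{equation}\label{rec}
\E\big[\tr(DG)\Delta^{2p}\big]=\E\big[\rho\,\Delta^{2p-1}\big]-(2p-1)\,\E\big[\Gamma\Delta^{2p-2}\big],
\end{equation}
where
\[
\rho:=\tr(G^*Q)\,\xi^*D\xi-\tr(DG)\frac{\tr Q}M,\qquad\Gamma:=\xi^*Q(\nabla\Delta)D\xi .
\]

By Lemma \ref{linear} and \eqref{ward}, the variables $\xi^*D\xi-1$ and $M^{-1}\tr(DG)-1$ have $L^{4p}$ norms at most $C\sqrt{p/M}$. Likewise $\|\tr(G^*Q)-\tr Q\|_{4p}\leq C\sqrt{p/M}\,\|Q\|_{\tr}$. The leading terms of $\rho$ cancel, so $\|\rho\|_{2p}\leq C\sqrt p\,h$.

Next, $\nabla\Delta=\xi\xi^*QG-G^*Q\xi\xi^*$, and hence
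\[
\Gamma=(\xi^*Q\xi)(\xi^*QGD\xi)-(\xi^*QG^*Q\xi)(\xi^*D\xi).
\]
Substitute $Q=J^*\psi J$ and $D=J^*J$, and use $\|JGJ^*\|\leq2$. We get $|\Gamma|\leq4\|\psi J\xi\|^2\,\xi^*D\xi$. Lemma \ref{linear} then gives $\|\Gamma\|_p\leq Cph^2/M$.

Taking real parts in \eqref{rec} and using H\"older's inequality, we obtain
\[
\tfrac M2\|\Delta\|_{2p}^2\leq C\sqrt p\,h\,\|\Delta\|_{2p}+Cp^2h^2/M,
\]
which proves the lemma.
\end{proof}

Now let $R$ be a corner of a deterministic unitary matrix $\sS$, and feed the corresponding output back into the input through $W$:
\begin{equation}\label{feedback}
\sS=\begin{pmatrix}S_0&J\\K&R\end{pmatrix},\qquad\sS':=S_0+JXK .
\end{equation}
Here $J^*J=D$ and $KK^*=\widetilde D$. The matrix $\sS'$ is unitary. Indeed, for any vector $e$, the vector $\xi=XKe$ solves $\xi=W(Ke+R\xi)$. Hence $\sS(e,\xi)=(\sS'e,W^*\xi)$, which gives $\|\sS'e\|=\|e\|$.

For deterministic Hermitian matrices $\phi,\psi$ on the first summand, define
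\[
\delta(\phi,\psi):=\tr(\psi S_0\phi S_0^*)+\frac{\tr(K\phi K^*)\tr(J^*\psi J)}M-\tr\big(\psi\,\sS'\phi\,(\sS')^*\big).
\]
The unitarity of $\sS$ and $\sS'$ gives
\begin{equation}\label{conserve}
\delta(I,\psi)=\delta(\phi,I)=0 .
\end{equation}
That $\delta$ is small on average is the Hauser--Feshbach formula of nuclear physics \cite{HF}. We need the following quantitative version.

\begin{lemma}\label{step}
For $2\leq q\leq cM$, we have $\|\delta(\phi,\psi)\|_q\leq CqM^{-1/2}\|K\phi\|_{\HS}\|\psi J\|_{\HS}$.
\end{lemma}
\begin{proof}
Put $Q=J^*\psi J$, and diagonalize $K\phi K^*=\sum_j\lambda_ju_ju_j^*$. Expanding $\sS'$ gives
\[
-\delta(\phi,\psi)=2\Re\tr(K\phi S_0^*\psi JX)+\sum_j\lambda_j\Big(u_j^*X^*QXu_j-\frac{\tr Q}M\Big).
\]
For the first term, use Lemma \ref{linear} and $\|K\phi S_0^*\psi J\|_{\tr}\leq\|K\phi\|_{\HS}\|\psi J\|_{\HS}$. For the second, use Lemma \ref{quadratic} and $\sum_j|\lambda_j|\leq\sqrt M\,\|K\phi\|_{\HS}$.
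\end{proof}

\section{Ohm's Law By Random Elimination}\label{S3}

Throughout this section $z\in\D$ is fixed and $\gamma=\gamma(|z|)$. We write $W_x:=V_x^*$; these are again independent Haar unitaries. For a set of sites $Y$, we put $\cH_Y=\bigoplus_{x\in Y}\cH_x$ and $\Pi_Y=\sum_{x\in Y}\Pi_x$.

\subsection*{Removing sites.}
Let $Y\subset\cX$. For $e\in\cH_Y$, let $\xi$ be the unique solution of $\xi=e+V^*\Pi_{\cX\setminus Y}\,zS^*\xi$, and define
\[
R^Ye:=\Pi_Y\,zS^*\xi .
\]
Then $R^{\cX}=zS^*$, and $R^{\{o\}}$ is the operator $R(z)$ of \eqref{Rz}. Computing $\|zS^*\xi\|^2$ in two ways gives
\[
\|R^Ye\|^2+\|\xi-e\|^2=|z|^2\big(\|e\|^2+\|\xi-e\|^2\big),
\]
so $\|R^Y\|\leq|z|$.

To keep track of the lost flux we add a site $\partial$, the ground, where $\cH_\partial$ is a second copy of $\C^N$. We start from the unitary matrix
\[
\sS^{\cX}:=\begin{pmatrix}zS^*&\sqrt{1-|z|^2}\,I\\ \sqrt{1-|z|^2}\,I&-\overline zS\end{pmatrix}\quad\text{on }\cH_{\cX}\oplus\cH_\partial .
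\]
Given $\sS^Y$ on $\cH_{Y\cup\{\partial\}}$ and a site $x\in Y$, write $\sS^Y$ as in \eqref{feedback}, with $\cH_x$ as the second summand. We define $\sS^{Y\setminus\{x\}}$ to be $\sS'$, with $W=W_x$. Solving the equation for $\xi$ in its component $\Pi_x\xi$ shows that $R^{Y\setminus\{x\}}$ is obtained from $R^Y$ by the same formula. By induction, the compression of $\sS^Y$ to $\cH_Y$ is $R^Y$, whatever the order of removal. In particular, each corner that we use has norm at most $|z|<1$.

For $y,y'\in Y\cup\{\partial\}$, put $T_{yy'}:=\|\Pi_{y'}\sS^Y\Pi_y\|_{\HS}^2$. Define the real matrix
\[
\cL^Y:=\big(m_y\mathbf 1_{y=y'}-T_{yy'}\big)_{y,y'\in Y}.
\]
The initial matrix $\cL:=\cL^{\cX}$ is the matrix $\cL_{|z|^2}$ from the proof of Lemma \ref{green}. It is symmetric and positive definite, and $(\cL^{-1})_{xx}=g_x(|z|^2)$. The final matrix is the number $\cL^{\{o\}}=\tr(I-R(z)^*R(z))$.

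The intermediate matrices need not be symmetric. However, by unitarity, row $y$ and column $y$ of $T$ both sum to $\dim\cH_y$. Extend each $\phi\in\R^{\cX}$ by $\phi_\partial=0$, and write $\phi_Y$ for its restriction to $Y$. Then
\[
\phi_Y^\top\cL^Y\phi_Y=\frac12\sum_{y,y'\in Y\cup\{\partial\}}T_{yy'}(\phi_y-\phi_{y'})^2 .
\]
For $x\in Y$ we define the local energy $\cE_x$, and we deduce a bound on its sum:
\begin{equation}\label{stars}
\cE_x(\phi):=\sum_{y\in Y\cup\{\partial\}}(T_{xy}+T_{yx})(\phi_y-\phi_x)^2,\qquad\sum_{x\in Y}\cE_x(\phi)\leq4\,\phi_Y^\top\cL^Y\phi_Y .
\end{equation}
Let $\Sigma_x\geq0$ be the symmetric matrix on $\R^{\cX}$ with $e^\top\Sigma_xe=\cE_x(\cL^{-1/2}e)$. Both $\cE_x$ and $\Sigma_x$ depend on $\sS^Y$.

Write $\Sc_Y\cM:=\cM_{YY}-\cM_{YY^c}(\cM_{Y^cY^c})^{-1}\cM_{Y^cY}$ for the Schur complement. Consider the removal of $x$ from $Y$, and put $Y'=Y\setminus\{x\}$. The parameter $M$ of Section \ref{S2} is then $\cL^Y_{xx}$. If $T'$ denotes the new transmissions, then for $y,y'\in Y'$,
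\[
\big(\cL^{Y'}-\Sc_{Y'}\cL^Y\big)_{yy'}=T_{yy'}+\frac{T_{yx}T_{xy'}}M-T'_{yy'}=\delta(\Pi_y,\Pi_{y'}).
\]
Extend this error matrix by zero to $\cX\times\cX$, and normalize it as
\[
\Xi:=\cL^{-1/2}\big(\cL^{Y'}-\Sc_{Y'}\cL^Y\big)\cL^{-1/2}.
\]
View $\phi,\psi\in\R^\cX$ as operators which are scalar on each $\cH_y$. By \eqref{conserve}, we may replace them by $\phi-\phi_xI$ and $\psi-\psi_xI$ in $\delta(\phi,\psi)$. We have $\|K(\phi-\phi_xI)\|_{\HS}^2\leq\cE_x(\phi)$ and $\|(\psi-\psi_xI)J\|_{\HS}^2\leq\cE_x(\psi)$. So Lemma \ref{step} gives, with respect to $W_x$,
\begin{equation}\label{increment}
\|e^\top\Xi e'\|_q\leq\frac{Cq}{\sqrt M}\,(e^\top\Sigma_xe)^{1/2}(e'^\top\Sigma_xe')^{1/2},\qquad e,e'\in\R^\cX,\quad2\leq q\leq cM .
\end{equation}

The next lemma controls $M$ and $\Sigma_x$ for as long as the accumulated error is small.

\begin{lemma}\label{stable}
Suppose that $\cL^Y=\Sc_Y\big(\cL^{1/2}(I+\Theta)\cL^{1/2}\big)$ for a real matrix $\Theta$ with $\|\Theta\|\leq1/4$. Put $\bar\cL:=\Sc_Y\cL$. Then
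\begin{enumerate}[label=\roman*)]
\item $\|\bar\cL^{-1/2}\cL^Y\bar\cL^{-1/2}-I\|\leq2\|\Theta\|$;
\item $\cL^Y_{xx}\geq1/(2\gamma)$ for every $x\in Y$;
\item $\sum_{x\in Y}\Sigma_x\leq6I$ and $\sum_{x\in Y}\tr\Sigma_x\leq6|Y|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\iota:\R^Y\to\R^{\cX}$ be the inclusion, and recall that $(\Sc_Y\cM)^{-1}=\iota^\top\cM^{-1}\iota$. Hence $O:=\cL^{-1/2}\iota\bar\cL^{1/2}$ is an isometry, and
\[
\bar\cL^{1/2}(\cL^Y)^{-1}\bar\cL^{1/2}=O^\top(I+\Theta)^{-1}O .
\]
With $\theta=\|\Theta\|$, this matrix is within $\theta/(1-\theta)$ of $I$. Its inverse is therefore within $\theta/(1-2\theta)\leq2\theta$ of $I$, which is i).

By i), the quadratic form of $\cL^Y$ lies between those of $\frac12\bar\cL$ and $\frac32\bar\cL$. Since $\bar\cL_{xx}\geq1/(\bar\cL^{-1})_{xx}=1/g_x(|z|^2)$, we get ii). By \eqref{stars} we also get $\sum_x\Sigma_x\leq6\,OO^\top$. As $OO^\top$ is an orthogonal projection of rank $|Y|$, this gives iii).
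\end{proof}

\subsection*{The martingale.}
We can now add up the errors.

\begin{proof}[Proof of Theorem \ref{ohm}]
Start from $Y=\cX$ and $\Theta_0=0$. At step $j$, stop if $Y=\{o\}$ or $\|\Theta_{j-1}\|>1/4$. Otherwise choose $x$ uniformly in
\begin{equation}\label{choice}
\{x\in Y\setminus\{o\}:\ \tr\Sigma_x\leq24\},
\end{equation}
reveal $W_x$, and remove $x$. Call the normalized error $\Xi_j$, and put $\Theta_j=\Theta_{j-1}+\Xi_j$. After stopping, put $\Xi_j=0$. We use the filtration generated by the chosen sites and the revealed blocks. Given the past and the choice of $x$, the block $W_x$ is Haar-distributed.

After every step that is carried out,
\[
\cL^Y=\Sc_Y\big(\cL^{1/2}(I+\Theta_j)\cL^{1/2}\big).
\]
This follows by induction, because Schur complements are transitive and commute with adding a matrix supported on the remaining sites. The principal submatrices that must be inverted are those of $\cL^{1/2}(I+\Theta_{j-1})\cL^{1/2}$. They are invertible because this matrix has a positive definite symmetric part.

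Lemma \ref{stable} therefore applies at the start of every step that is carried out. By iii), fewer than $|Y|/4$ sites have $\tr\Sigma_x>24$. As $|Y|\geq2$, the set \eqref{choice} has more than $3|Y|/4-1\geq|Y|/4$ elements. So the procedure is well defined, and
\begin{equation}\label{average}
\E_{j-1}\Sigma_x\leq\frac{24}{|Y|}\,I .
\end{equation}
By ii), $M\geq1/(2\gamma)$. If $C_0$ is large, the assumption $\varepsilon\leq1/2$ then ensures that $q\leq cM$. Hence \eqref{increment} is available with the exponents $q$ and $2$.

We first truncate the errors. Apply \eqref{increment} to all pairs of basis vectors, and use the triangle inequality in $L^{q/2}$. Given the past and $x$, the $L^q$ norm of $\|\Xi_j\|_{\HS}$ is at most $Cq\sqrt\gamma\,\tr\Sigma_x$, and $\tr\Sigma_x\leq24$. By Markov's inequality, $\PP(\|\Xi_j\|>b)\leq\re^{-3q}$ for $b:=Cq\sqrt\gamma$ with a suitable $C$. Put $\Xi_j^\flat:=\Xi_j\mathbf 1_{\|\Xi_j\|\leq b}$. There are at most $N\leq\re^q$ steps. Thus $\Xi_j^\flat=\Xi_j$ for all $j$, outside an event of probability at most $\re^{-2q}$.

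We next bound the drift and the variance. For unit vectors $e,e'$, use \eqref{increment} with exponent $2$, then the Cauchy--Schwarz inequality and \eqref{average}. This gives
\[
\E_{j-1}|e^\top\Xi_j^\flat e'|\leq\frac{C\sqrt\gamma}{|Y|},\qquad
\E_{j-1}\|\Xi_j^\flat e\|^2\leq C\gamma\,\E_{j-1}\big[(\tr\Sigma_x)\,e^\top\Sigma_xe\big]\leq\frac{C\gamma}{|Y|},
\]
and the second bound also holds for the transpose of $\Xi_j^\flat$. The sum of $1/|Y|$ over all steps is at most $\log N\leq q$. Therefore
\[
\sum_j\|\E_{j-1}\Xi_j^\flat\|\leq Cq\sqrt\gamma .
\]
Moreover, the differences $\Xi_j^\flat-\E_{j-1}\Xi_j^\flat$ satisfy the assumptions of Proposition \ref{freedman}, with bound $2b$ and $\nu=C\gamma q$. Take $u$ to be a large constant multiple of $q^2\sqrt\gamma$. All the partial sums of these differences then have norm at most $u$, outside an event of probability at most $2N\re^{-4q}\leq2\re^{-3q}$.

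We conclude that, with probability at least $1-\re^{-2q}-2\re^{-3q}\geq1-\re^{-q}$,
\[
\max_j\|\Theta_j\|\leq Cq^2\sqrt\gamma\leq\varepsilon/2\leq1/4,
\]
provided that $C_0$ is large. On this event the procedure runs until $Y=\{o\}$. There $\bar\cL=1/g(|z|^2)$, and Lemma \ref{stable} i) gives the theorem.
\end{proof}

\section{Multiplicative Perturbation Of A Network}\label{S4}

This section proves Theorem \ref{main}. We write $\sigma=\sigma_N$ and $\cK(\zeta,\omega)=\E f(\zeta)\overline{f(\omega)}$. By \eqref{T}, we have $\sigma\to0$ and $m\geq\sigma^{-2}\to\infty$.

Let $\xi=(I-zU^*)^{-1}v$. The definition of $R^{\{o\}}$ shows that $\Pi_o\xi=v+W_oR(z)\Pi_o\xi$. Hence
\begin{equation}\label{reduce}
1+F(z)=v^*\big(I-W_oR(z)\big)^{-1}v .
\end{equation}
The function $R(\cdot)$, the vector $v$ and the block $W_o$ are independent. We may therefore use Section \ref{S2} conditionally on $R(\cdot)$ and $v$, with $W=W_o$. Put $R_\zeta=R(z_N(\zeta))$, and define $D_\zeta,M_\zeta,G_\zeta,X_\zeta$ accordingly. Set
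\[
u_\zeta:=R_\zeta v,\qquad\xi_\zeta:=X_\zeta u_\zeta,\qquad F_\zeta:=F(z_N(\zeta))=v^*\xi_\zeta .
\]

Apply Lemma \ref{harnack} to the maps $\zeta\mapsto R_\zeta e$, for unit vectors $e$, and to $z_N$. Together with Lemma \ref{green}, it gives
\begin{equation}\label{compare}
D_\zeta\leq CD_\omega,\qquad g_x(|z_N(\zeta)|^2)\leq Cg_x(|z_N(\omega)|^2),
\end{equation}
for all sites $x$ and all $\zeta,\omega$ in a compact set. The constant depends only on that set. In particular, \eqref{T} holds for the radii $|z_N(\zeta)|$, for every $\zeta$. Theorem \ref{ohm} with $q=\log N$ now gives
\begin{equation}\label{lln}
M_\zeta\,g(|z_N(\zeta)|^2)\longrightarrow1\quad\text{in probability}.
\end{equation}
It also shows that the event $\cA:=\{1/2\leq\sigma^2M_{\zeta_0}\leq2\}$ has probability at least $1-1/N$ for large $N$. This event depends only on $R(\cdot)$. By \eqref{compare}, on $\cA$ the number $M_\zeta$ is of order $\sigma^{-2}$, locally uniformly in $\zeta$.

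In this section we say that a random variable is $O(\beta_N)$ if, for each fixed $q$, its restriction to $\cA$ has $L^q$ norm $O(\beta_N)$ as $N\to\infty$, locally uniformly in the points of $\Omega$ involved. Lemma \ref{linear} and \eqref{flux} give
\begin{equation}\label{sizes}
F_\zeta=O(\sigma),\qquad\frac{\tr(D_\zeta G_\zeta)}{M_\zeta}=1+O(\sigma),\qquad\|D_\zeta^{1/2}\xi_\zeta\|+\|D_\zeta^{1/2}G_\zeta^*v\|=O(1).
\end{equation}

We first identify the covariance.

\begin{lemma}\label{covariance}
Fix $\zeta_1\in\Omega$. For all $\zeta,\omega\in\Omega$,
\[
\kappa_N(\zeta,\omega):=\mathbf 1_{\cA}\,\frac{\xi_\omega^*D_{\zeta_1}\xi_\zeta}{\sigma^2M_{\zeta_1}}\longrightarrow\cK(\zeta,\omega)\quad\text{in }L^2 .
\]
\end{lemma}
\begin{proof}
The function $\kappa_N$ is a kernel, and it is $O(1)$ by \eqref{compare} and \eqref{sizes}. By Lemma \ref{polar}, it suffices to prove convergence in probability on the diagonal.

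Apply Lemma \ref{quadratic} to $R_\zeta$, with $J=D_\zeta^{1/2}$ and $\psi=D_\zeta^{-1/2}D_{\zeta_1}D_\zeta^{-1/2}$. By \eqref{compare}, we have $\|\psi J\|_{\HS}\leq CM_\zeta^{1/2}$. Therefore
\[
\kappa_N(\zeta,\zeta)=\frac{\|u_\zeta\|^2}{\sigma^2M_\zeta}+O(\sigma).
\]
Given $R(\cdot)$, the variable $\|u_\zeta\|^2=1-v^*D_\zeta v$ has mean $1-M_\zeta/m$ and variance at most $1/m$, because $v$ is uniform. Up to an error tending to zero in probability, $\kappa_N(\zeta,\zeta)$ thus equals $\sigma^{-2}(M_\zeta^{-1}-m^{-1})$. By \eqref{lln}, we may replace this by
\[
\sigma^{-2}\Big(g(|z_N(\zeta)|^2)-\frac1m\Big),
\]
which is the left-hand side of \eqref{kernel}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\widehat F_\zeta:=F_\zeta/\sigma$. Fix points $\zeta_1,\dots,\zeta_k$ and $\omega_1,\dots,\omega_l$, with $k\geq1$ and $l\geq0$. Repetitions are allowed. Let
\[
\Phi:=\prod_{i=2}^k\widehat F_{\zeta_i}\prod_{j=1}^l\overline{\widehat F_{\omega_j}},
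\]
and let $\Phi_j$ be the same product without its $j$-th conjugated factor. By \eqref{grad},
\[
v^*(\nabla F_\zeta)D_{\zeta_1}\xi_{\zeta_1}=F_\zeta\;v^*G_\zeta D_{\zeta_1}\xi_{\zeta_1},\qquad
v^*(\nabla\overline{F_\omega})D_{\zeta_1}\xi_{\zeta_1}=-(1+\overline{F_\omega})\,\xi_\omega^*D_{\zeta_1}\xi_{\zeta_1}.
\]
Apply Lemma \ref{ibp} conditionally, with $R=R_{\zeta_1}$, $u=u_{\zeta_1}$ and $w=v$. Multiply by $\mathbf 1_\cA/(\sigma M_{\zeta_1})$ and take expectations:
\begin{align*}
\E\Big[\mathbf 1_\cA\frac{\tr(D_{\zeta_1}G_{\zeta_1})}{M_{\zeta_1}}\,\widehat F_{\zeta_1}\Phi\Big]
&=\sum_{j=1}^l\E\big[(1+\overline{F_{\omega_j}})\,\kappa_N(\zeta_1,\omega_j)\,\Phi_j\big]\\
&\quad-\sum_{i=2}^k\E\Big[\mathbf 1_\cA\frac{v^*G_{\zeta_i}D_{\zeta_1}\xi_{\zeta_1}}{\sigma M_{\zeta_1}}\,\Phi\Big].
\end{align*}
By \eqref{compare} and \eqref{sizes},
\[
|v^*G_{\zeta_i}D_{\zeta_1}\xi_{\zeta_1}|\leq C\|D_{\zeta_i}^{1/2}G_{\zeta_i}^*v\|\,\|D_{\zeta_1}^{1/2}\xi_{\zeta_1}\|=O(1).
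\]
So the last sum is $O(\sigma)$. Using \eqref{sizes} and Lemma \ref{covariance} in the other terms, we find
\[
\E\big[\mathbf 1_\cA\widehat F_{\zeta_1}\Phi\big]=\sum_{j=1}^l\cK(\zeta_1,\omega_j)\,\E[\mathbf 1_\cA\Phi_j]+o(1).
\]
This is Wick's recursion for the moments of $f$. Moments with $k=0$ and $l\geq1$ are handled by conjugation. By induction, all joint moments of $\mathbf 1_\cA\widehat F$ converge to those of $f$, and hence so do the finite-dimensional distributions. Tightness follows from \eqref{sizes} and Proposition \ref{tight}. Since $\PP(\cA)\to1$, we conclude that $\widehat F\to f$ in law in $H(\Omega)$.

By \eqref{det}, the zeros of $\det(UA(a\sigma)-z_N(\zeta))$ are those of $a-(1-a\sigma)\widehat F_\zeta$. This function converges in law to $a-f$, which is almost surely not identically zero. Proposition \ref{tight} gives the convergence of the zeros.
\end{proof}

\section{The Critical Time, Hyperbolic Limits And Eigenvalue Counts}\label{S5}

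\begin{proof}[Proof of Theorem \ref{critical}]
Use Theorem \ref{main} with $\Omega=\D$, $z_N(\zeta)=\zeta$ and $\zeta_0=0$. Then $\gamma(0)=1/\min_xm_x$, so \eqref{T} holds, and $\sigma_N^2=1/m$. By dominated convergence, \eqref{kernel} holds with $f(z)=\sum_{k\geq1}\sqrt{\pi_k}\,c_kz^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hyperbolic}]
In i) and ii) we use Theorem \ref{main} with $\Omega=\HH$, $z_N(\zeta)=\re^{\ri\eta\zeta}$ and $\zeta_0=\ri$, where $\eta=\eta_N$. Put $y=\Im\zeta$ and $s=|z_N(\zeta)|^2=\re^{-2\eta y}$. The left-hand side of \eqref{kernel} is then $(g(s)-1/m)/g(\re^{-2\eta})$.

i) Here $m=2n$ and $N=2n\ell$. For the simple random walk on $\Z$, the generating function of the transition probabilities from $0$ to $x$ is $\rho^{|x|}/\sqrt{1-s^2}$, where $\rho=(1-\sqrt{1-s^2})/s$. Sum this over $x\in\ell\Z$, and note that $\log(1/\rho)\sim2\sqrt{\eta y}$. We get
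\[
g(s)=\frac1{2n\sqrt{1-s^2}}\cdot\frac{1+\rho^\ell}{1-\rho^\ell}\sim\frac{\coth(\ell\sqrt{\eta y})}{4n\sqrt{\eta y}} .
\]
All sites are equivalent and $\coth u\leq1+1/u$, so \eqref{T} follows from the assumption. The term $1/m$ is negligible. Thus the left-hand side of \eqref{kernel} tends to $\E|h_\tau(\zeta)|^2$.

ii) Lemma \ref{green} gives $g_x(s)\sim(2N\eta y)^{-1}$, uniformly in $x$. Hence \eqref{T} holds. If there are at least two sites then $1/m\leq\cR$, and otherwise $1/m=1/N$. In both cases $1/m=o(1/(N\eta))$. So the left-hand side of \eqref{kernel} tends to $1/y=\E|h_0(\zeta)|^2$.

iii) On $\{0,1,2,\dots\}$, give the edge $\{x,x+1\}$ the conductance $w_x$, where
\[
w_0=1,\qquad w_{2j+2}=w_{2j+1}=\frac{j+1-L}{j+L}\,w_{2j}\quad(j\geq0).
\]
Let $\pi_k$ be the return probabilities to $0$ of the corresponding walk. Let $b_x$ be the product of its transition probabilities from $x-1$ to $x$ and from $x$ to $x-1$. Then
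\[
b_1=L,\qquad b_{2j}=\frac{j-L}{2(2j-1)},\qquad b_{2j+1}=\frac{j+L}{2(2j+1)}\quad(j\geq1).
\]
Decomposing paths into excursions gives
\[
\sum_{k\geq0}\pi_{2k}u^k=\cfrac1{1-\cfrac{b_1u}{1-\cfrac{b_2u}{1-\cdots}}}=(1-u)^{-L}.
\]
The last equality is Gauss's continued fraction for ${}_2F_1(L,1;1;u)$; see \cite[Chapter XVIII]{Wall}. As $\pi_k=0$ for odd $k$, the series $\sum_{k\geq0}\sqrt{\pi_k}\,c_kz^k$ has the law of $f_L(z^2)$. So $a-\sum_{k\geq1}\sqrt{\pi_k}\,c_kz^k$ has the law of $f_L(z^2)$ given $f_L(0)=a$.

Now take the multigraph on $\{0,\dots,\ell\}$ with $\lceil nw_x\rceil$ edges between $x$ and $x+1$, and put $o=0$. Let $n\to\infty$, and let $\ell\to\infty$ so slowly that $\min_xm_x\geq\sqrt n$ and $N\leq n^2$ for large $n$. Then $p_k\to\pi_k$ for each $k$, and Theorem \ref{critical} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{count}]
Write $r=r_N$ and $\sigma^2=g(r^2)=(1+\Lambda_N)/m$. Note that $\sigma^2\geq1/N$.

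i) Put $B:=F/(1+F)$. Since $\Re F\geq-1/2$, this function is analytic on $\D$, with $B(0)=0$ and $|B|\leq\min(1,2|F|)$. By \eqref{det}, the eigenvalues of $UA(t)$ in $\D$ are the zeros of $t-B$. For $t\neq0$, Jensen's formula gives
\[
\sum_{\lambda\in\Sp(UA(t))}\log^+\frac r{|\lambda|}=\frac1{2\pi}\int_0^{2\pi}\log\Big|1-\frac{B(r\re^{\ri\theta})}t\Big|\,d\theta .
\]
Given $v$, the matrix $UA(\re^{\ri\alpha})$ has the law of $U$, by the invariance of $V_o$. Also $A(\re^{\ri\alpha})A(t)=A(\re^{\ri\alpha}t)$. So the expectation of the left-hand side depends only on $|t|$. Averaging over the argument of $t$ turns the integrand into $\log^+|B(r\re^{\ri\theta})/t|$. The law of $B(r\re^{\ri\theta})$ does not depend on $\theta$, because $\re^{\ri\theta}U$ has the law of $U$. For $t=am^{-1/2}$ we obtain
\begin{equation}\label{jensen}
\E\sum_\lambda\log^+\frac r{|\lambda|}=\E\log^+\Big(\frac{\sqrt{1+\Lambda_N}}{|a|}\,Y_N\Big),\qquad Y_N:=\frac{|B(r)|}\sigma .
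\end{equation}

It suffices to consider subsequences along which $\Lambda_N\to\Lambda\in[0,\infty]$. Apply Theorem \ref{main} to the constant maps $z_N\equiv r$. It shows that $Y_N$ converges in law to $\sqrt{\Lambda/(1+\Lambda)}\,|c_1|$, where the square root is read as $1$ if $\Lambda=\infty$. Moreover, by \eqref{sizes} and the bound on $|B|$,
\[
\E Y_N^2\leq4\sigma^{-2}\E\big[\mathbf 1_\cA|F(r)|^2\big]+\sigma^{-2}\PP(\cA^c)=O(1).
\]
If $\Lambda<\infty$, uniform integrability shows that \eqref{jensen} tends to
\[
\tfrac12\E\log^+\big(\Lambda|c_1|^2/|a|^2\big)=\tfrac12E_1\big(|a|^2/\Lambda\big).
\]
If $\Lambda=\infty$, divide the variable on the right of \eqref{jensen} by $\frac12\log\Lambda_N$. The ratio tends to $1$ in probability and is bounded in $L^2$, so its expectation tends to $1$. Since $E_1(|a|^2/\Lambda_N)\sim\log\Lambda_N$, this proves i).

ii) Take $q=4\log N$, and take $N^3$ equally spaced points on the circle $|z|=r$. Let $N$ be large. At each of these points, Theorem \ref{ohm} gives $\tr(I-R(z)^*R(z))\geq1/(2\sigma^2)$, outside an event of probability $N^{-4}$. By \eqref{reduce}, Lemma \ref{linear} and Markov's inequality, we then have $|F(z)|\leq C\sigma\sqrt{\log N}$, outside a further event of probability $N^{-4}$.

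By Lemma \ref{green} and \eqref{T}, we have $1-r^2\geq1/N$. Hence $|F'|\leq(1-r)^{-2}\leq4N^2$ on the circle. A union bound and the maximum principle now show that, with probability at least $1-2/N$,
\[
\sup_{|z|\leq r}|F(z)|\leq C\sigma\sqrt{\log N}.
\]
On the other hand, by \eqref{det}, an eigenvalue $\lambda\in\D$ of $UA(t)$ with $|t|\leq1$ satisfies $|F(\lambda)|\geq|t|/2$. This proves ii).
\end{proof}

\end{document}
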